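# Nominal MPC has order-optimal mismatch margins for linear models without exponentially unstable modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constant factors, how much plant-model mismatch nominal model predictive control (MPC) can withstand from each initial state. The model is linear and stabilizable, with all eigenvalues in the closed unit disk. The inputs lie in a compact convex neighborhood of the origin, there are no hard state constraints, and the stage cost is convex and comparable to a power of the norm. The horizon is infinite or, for quadratic costs with Riccati terminal ingredients, finite and long enough for the initial state. The plant may be nonlinear and time-varying, with a model error proportional to the size of the state and input. We prove that the margin of MPC at every nonzero state is at least a fixed fraction of the distance from the model to the nearest linear plant on which no admissible input brings that state to the origin. Hence no controller, even one that knows the plant, improves on this margin by more than a constant factor. For errors in the input matrix alone, a single margin holds on the whole state space. This also gives global convergence of an offset-free output feedback MPC that reserves part of the input range for its target. An example shows that order optimality can fail for exponentially unstable models.

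## 1 Introduction

Most predictive controllers in service are *nominal*: they optimize with one linear model and make no provision for its errors. Robust and adaptive designs are available, but they cost more to build and to run. It is therefore natural to ask how much tolerance to mismatch is lost by staying with the nominal design.

We use the terminology of Kuntz and Rawlings (2024a). *Robust stability* is input-to-state stability with respect to the model error. *Strong stability* is asymptotic stability of the origin in spite of that error. The inherent robust stability of nominal MPC is well developed (Grimm et al., 2004; Pannocchia et al., 2011; Allan et al., 2017).

Strong stability was studied by Santos and Biegler (1999). Kuntz and Rawlings (2024a) established it for input-constrained nonlinear MPC with quadratic costs, differentiable dynamics, and a steady state that survives the mismatch. Their theorem gives some positive margin on each sublevel set of the optimal value function. Related guarantees are due to Liu et al. (2024) and Schimperna et al. (2025). Moldenhauer et al. (2026) obtain margins that are uniform in the horizon, assuming a quadratic upper bound on the infinite-horizon cost.

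These results are sufficient conditions, and they do not compare MPC with what other controllers could achieve. They also weaken as the operating region grows if the model has integrators or undamped modes and the inputs are bounded, because the optimal cost then grows faster than quadratically. Inventories, tank levels, and vehicle positions all lead to such models.

Global robustness results for optimizing controllers are known for open-loop stable models (Heath et al., 2005; see also the modified MPC of Köhler and Zeilinger, 2022). The classical gain margins of optimal control concern unconstrained continuous-time systems (Glad, 1987; Magni and Sepulchre, 1997). With bounded inputs and eigenvalues on the unit circle, Zheng and Morari (1995) proved global stability of MPC without mismatch. Global robustness for this class has been obtained with specially constructed feedbacks, such as nested saturations and scheduled low gains (Teel, 1996; Megretski, 1996; Saberi et al., 2000).

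In this article, we consider input-constrained linear models with no eigenvalue outside the unit circle and convex stage costs of power growth. For infinite-horizon MPC we prove the following.

- The closed loop is globally robustly stable for additive disturbances below a fixed size (Theorem 1).
- At every nonzero initial state, the mismatch margin is within a constant factor of the best margin of any controller. Both margins are given, up to constants, by an explicit formula (Theorem 2, the main result).
- For mismatch proportional to the input alone, the margin is independent of the initial state (Theorem 3).

For quadratic costs, these conclusions hold for every sufficiently long finite horizon (Theorem 4). Theorem 5 treats an offset-free MPC with a fixed division of the input range. To our knowledge, Theorem 2 is the first result to match the margin of nominal MPC with a limit that applies to all controllers. The constants depend on the model, the input set, and the cost, and we do not estimate them numerically.

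The usual proof of robustness shows that the optimal value function still decreases at each step. That statement is false here (Section 2.3). Instead, we assign a time scale to each Jordan block and estimate the cost over windows of that length. The tools are discrete versions of the Gagliardo–Nirenberg inequality (Nirenberg, 1959) and of the weighted energy estimates used in regularity theory (Giaquinta, 1983).

Section 2 states the problem, and Section 3 collects bounds on trajectories and on the value function. Section 4 proves global inherent robustness, and Section 5 proves the results on mismatch. Sections 6 and 7 contain examples and concluding remarks.

**Notation.** The Euclidean norm is $|\cdot|$, the induced matrix norm is $\|\cdot\|$, and $\|\mathbf w\|:=\sup_k|w_k|$. The subdifferential of a convex function $V$ is $\partial V$. We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that depends only on the model and the controller design. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Such constants $c,C>0$ may change from line to line, and they never depend on the state, the time, or the horizon. Sums without limits run over $k\ge0$, and $0^0:=1$.

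## 2 Problem statement

Consider the plant
$$x^+=Ax+Bu+w,\qquad x\in\mathbb R^n,\quad u\in\mathbb U\subset\mathbb R^{n_u}. \tag{1}$$
The model is (1) with $w=0$, so $w$ is the one-step model error. We say that the mismatch is at most $\delta$ if, at every time,
$$|w|\le\delta\,|(x,u)|. \tag{2}$$
The error may otherwise depend arbitrarily on time and on the past. Kuntz and Rawlings (2024a) derive a bound of this form, on compact sets, for differentiable plants with a fixed steady state.

### 2.1 Nominal MPC and basic assumptions

**Assumption 1 (Model).** The pair $(A,B)$ is stabilizable, and every eigenvalue of $A$ has modulus at most one.

**Assumption 2 (Constraints).** The set $\mathbb U$ is compact and convex, and it contains the origin in its interior.

**Assumption 3 (Stage cost).** The function $\ell:\mathbb R^{n+n_u}\to\mathbb R_{\ge0}$ is convex, and $\ell(x,u)\asymp|(x,u)|^q$ for some $q\ge1$.

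**Remark 1.** Assumption 1 allows Jordan blocks of any size on the unit circle. Under Assumption 2, it holds exactly when every state can be driven asymptotically to the origin by inputs in $\mathbb U$ (Sontag, 1984; Yang et al., 1997). Assumption 3 covers quadratic, 1-norm, and $\infty$-norm costs. It is preserved if one adds an exact penalty $\gamma\operatorname{dist}(x,\mathbb X)$ for a convex set $\mathbb X$ with the origin in its interior.

Let $V(x)$ be the infimum of $\sum\ell(x_k,u_k)$ over model trajectories from $x$ with inputs in $\mathbb U$. The MPC law is any selection
$$\kappa(x)\in\arg\min_{u\in\mathbb U}\ \ell(x,u)+V(Ax+Bu).$$
For quadratic costs, this is the constrained linear quadratic regulator, which is computed by solving a finite-horizon problem (Chmielewski and Manousiouthakis, 1996; Scokaert and Rawlings, 1998). The closed-loop system is
$$x^+=Ax+B\kappa(x)+w. \tag{3}$$
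Along a solution of (3) we write $u_k:=\kappa(x_k)$ and $\ell_k:=\ell(x_k,u_k)$.

**Proposition 1.** *Suppose Assumptions 1–3 hold. Then $V$ is finite and convex, $V(x)\gtrsim|x|^q$, and $V(x)/|x|^q$ is bounded on each bounded subset of $\mathbb R^n\setminus\{0\}$. The law $\kappa$ is well defined, and*
$$V(Ax+B\kappa(x))=V(x)-\ell(x,\kappa(x)). \tag{4}$$

*Proof.* Near the origin, a stabilizing linear feedback is admissible and has cost $\lesssim|x|^q$. By Remark 1, every state can be brought into this neighborhood, so $V$ is finite. It is convex as a partial infimum of a convex function, and hence continuous. The minimum is attained because $\mathbb U$ is compact. Equation (4) is the principle of optimality, and it gives the lower bound. □

In particular, if only finitely many $w_k$ are nonzero, then $\sum\ell_k<\infty$ and $x_k\to0$.

### 2.2 Mismatch margins

**Definition 1 (Margins).** Let $x\ne0$.

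(a) The *MPC margin* $\delta_{\rm MPC}(x)$ is the supremum of those $\delta$ for which every solution of (3) from $x$ that satisfies (2) converges to the origin.

(b) The *limiting margin* $\delta^*(x)$ is the infimum of $\|[\tilde A-A,\ \tilde B-B]\|$ over real pairs $(\tilde A,\tilde B)$ for which no input sequence in $\mathbb U$ drives $x^+=\tilde Ax+\tilde Bu$ from $x$ asymptotically to the origin.

A plant in (b) satisfies (2) with $\delta$ equal to its distance from the model. Thus $\delta^*(x)$ bounds the margin of every controller, including min-max controllers, adaptive controllers, and controllers designed for the true plant. In particular, $\delta_{\rm MPC}(x)\le\delta^*(x)$. Our goal is the reverse inequality, up to a constant.

### 2.3 Motivating example

Consider a vehicle with an uncertain motor gain,
$$x_1^+=x_1+x_2,\qquad x_2^+=x_2+(1+\theta)u,\qquad |u|\le1, \tag{5}$$
modeled with $\theta=0$ and $\ell(x,u)=|x|^2+u^2$. At the state $(0,v)$, with $v$ large, the vehicle passes its target at high speed. It needs on the order of $v$ steps to stop and overshoots by a distance of order $v^2$. So $V$ is of order $v^5$, while the current stage cost is only about $v^2$.

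A weaker motor ($\theta<0$) raises the next value of $V$ by an amount of order $|\theta|v^4$. Hence $V$ *increases* at such states, however small the gain error is. We verify this in Section 6.1. No one-step descent argument based on $V$ can therefore give a global margin, although Theorem 3 shows that one exists.

## 3 Trajectory and value function bounds

### 3.1 Time scales

Choose coordinates $x=(x^s,x^1,x^2,\dots)$ in which $A$ is block diagonal. The real component $x^s$ contains the modes inside the unit circle, and we arrange that its matrix satisfies $\|A_s\|<1$. Each $x^i=(x^{i,1},\dots,x^{i,m_i})$ belongs to a Jordan block of size $m_i$ with $|\lambda_i|=1$, scaled so that
$$(Ax)^{i,j}=\lambda_i\,(x^{i,j}+x^{i,j+1}),\qquad x^{i,m_i+1}:=0 .$$
Real eigenvalues have real coordinates, and the other blocks occur in conjugate pairs. Let $\overline m$ and $\underline m$ be the largest and smallest block sizes. If there are no such blocks, set $\overline m:=0$ and $\underline m:=1$. Covectors are written in the dual coordinates, so that $p^\top x=(p^s)^\top x^s+\sum_{i,j}p^{i,j}x^{i,j}$.

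Define
$$r_i(x):=\max_j|x^{i,j}|^{1/(m_i+1-j)},\qquad h(x):=|x^s|+\sum_i r_i(x)^{m_i}. \tag{6}$$
Informally, block $i$ needs about $r_i$ steps to come to rest, and it reaches an amplitude of about $r_i^{m_i}$ on the way. Note that $|x|\lesssim1+h(x)$.

Call a sequence $(x_k)$ *admissible* if $|x_{k+1}-Ax_k|\le1+\max_{u\in\mathbb U}|Bu|$ for all $k$. Although $h(x)$ can be much larger than $|x|$, it is controlled by $|x|$ on average along admissible sequences (see Appendix A for proof).

**Proposition 2.** *Suppose Assumptions 1 and 2 hold, and let $q\ge1$. There is $r_0\ge\overline m+1$ such that the following hold for each block $i$.*

*(a) For all $x,e\in\mathbb R^n$, we have $|r_i(Ax+e)-r_i(x)|\lesssim1+|e|$.*

*(b) If $(x_k)$ is admissible and $r:=r_i(x_k)\ge r_0$, then*
$$r^{qm_i+1}\lesssim\sum_{k\le l<k+r}|x_l|^q. \tag{7}$$

*(c) If $(x_k)$ is admissible and the positive weights $\varphi_k$ satisfy $\varphi_k\le3\varphi_l$ whenever $k\le l<k+r_i(x_k)$, then*
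$$\sum\varphi_k\,r_i(x_k)^{qm_i}\lesssim\sum\varphi_k|x_k|^q. \tag{8}$$

Besides constant weights, we use
$$\varphi_k:=\exp\big(-|k-t|/(LT)\big),$$
with an integer center $t\ge0$, an integer $T\ge1$, and $L\ge1$. These weights satisfy $\sum\varphi_k\lesssim LT$, and $\varphi_k\le3\varphi_l$ for $|k-l|\le T$. For every bounded sequence $(F_k)$, summation by parts gives
$$\sum\varphi_k(F_k-F_{k+1})\le|F_0|+\frac{2}{LT}\sum\varphi_k|F_k|. \tag{9}$$

### 3.2 Sensitivity of the optimal value function

The next result is the main technical step (see Appendix B for proof). The difficulty is that blocks with very different time scales compete for the same saturated inputs.

**Proposition 3.** *Suppose Assumptions 1–3 hold. If $p\in\partial V(x)$ and $R\ge1+h(x)$, then*
$$|p^s|\lesssim R^{q-1},\qquad |p^{i,j}|\lesssim R^{\,q-1+j/m_i}. \tag{10}$$

We record three consequences for such $p$ and $R$. Near the origin, convexity and Proposition 1 give $|p|\lesssim|x|^{q-1}$. Together with (10), this gives
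$$|p|\lesssim|x|^{q-1}+h(x)^q \tag{11}$$
for all $x$. Next, (6) and (10) give
$$|(p^i)^\top z^i|\lesssim R^q\,r_i(z)\qquad\text{whenever } r_i(z)^{m_i}\le R. \tag{12}$$
Finally, convexity gives $V(x)\le p^\top x$, so
$$V(x)\lesssim R^q\Big(1+\sum_i r_i(x)\Big). \tag{13}$$

## 4 Global inherent robustness of MPC

We first treat additive disturbances. The admissible disturbance size in the following theorem does not depend on the initial state.

**Theorem 1.** *Suppose Assumptions 1–3 hold. There exist $\varepsilon,C>0$ and $\beta\in\mathcal{KL}$ such that every solution of (3) with $\|\mathbf w\|\le\varepsilon$ satisfies, for all $k\ge0$,*
$$h(x_k)\le C\,(1+h(x_0)), \tag{14}$$
$$\sum_{l\le k}\ell_l\le2V(x_0)+C\sum_{l<k}|w_l|^q, \tag{15}$$
$$|x_k|\le\beta(|x_0|,k)+C\|\mathbf w\|. \tag{16}$$

*Proof.* Take $\varepsilon\le1$, so that solutions are admissible. By causality, we may assume that only finitely many $w_k$ are nonzero. The solution is then bounded and $\sum\ell_k<\infty$. Combining (4) with (11) at $x_{k+1}$ gives
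$$V(x_k)-V(x_{k+1})\ge\ell_k-C|w_k|\big(|x_{k+1}|^{q-1}+h(x_{k+1})^q\big). \tag{17}$$

*Amplitude bound.* Let $R:=1+h(x_0)$. Since $\|A_s\|<1$, we have $|x_k^s|\lesssim R$. We prove by induction on $\sigma=1,\dots,\overline m$ that $r_i(x_k)^{m_i}\lesssim R$ for all $k$ and all blocks of size $\sigma$.

Write $x_k=\xi_k+z_k$, where $z_k$ consists of the blocks of size at least $\sigma$. This is a real splitting that commutes with $A$. By the induction hypothesis, $h(\xi_k)\lesssim R$. Set
$$T:=\Big\lceil\max\Big\{R^{1/\sigma},\ \sup_{k,\ i:\,m_i\ge\sigma}r_i(x_k)\Big\}\Big\rceil,\qquad F_k:=V(x_k)-V(\xi_k).$$
By convexity, $F_k$ lies between $\tilde p^\top z_k$ and $p^\top z_k$, where $\tilde p\in\partial V(\xi_k)$ and $p\in\partial V(x_k)$. Hence (12) gives
$$|F_k|\lesssim T\,(1+h(x_k))^q. \tag{18}$$

The input $0$ is feasible at $\xi_k$. Also $|\xi_{k+1}-A\xi_k|\lesssim1$, and $h(A\xi_k)\lesssim R$ by Proposition 2(a). Therefore, by (11),
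$$V(\xi_k)\le\ell(\xi_k,0)+V(A\xi_k)\le V(\xi_{k+1})+CR^q .$$
With (17), this gives
$$F_k-F_{k+1}\ge\ell_k-C\varepsilon\,(1+h(x_{k+1}))^q-CR^q. \tag{19}$$

Let $S_t:=\sum\varphi_k(1+h(x_k))^q$, which is finite. Applying (8) to the blocks in $z_k$ gives $S_t\lesssim\sum\varphi_k\ell_k+LTR^q$. Now multiply (19) by $\varphi_k$, sum, and use (9) and (18). We obtain
$$S_t\lesssim(\varepsilon+1/L)\,S_t+LTR^q ,$$
with a constant independent of $\varepsilon$ and $L$. Fix $L$ large and $\varepsilon$ small. Then $S_t\lesssim TR^q$ for every $t$.

By (7), every value $r=r_i(x_t)\ge r_0$ with $m_i\ge\sigma$ satisfies $r^{q\sigma+1}\lesssim S_t\lesssim TR^q$. The definition of $T$ then gives $T^{q\sigma+1}\lesssim TR^q$, that is, $T^\sigma\lesssim R$. This completes the induction and proves (14).

*Cost bound.* With constant weights, (8) gives $\sum h(x_k)^q\lesssim\sum\ell_k$. Summing (17) and using Young's inequality,
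$$\sum\ell_k\le V(x_0)+\big(\tfrac14+C\varepsilon\big)\sum\ell_k+C\sum|w_k|^q .$$
For small $\varepsilon$, this gives (15) once the disturbances from time $k$ onward are set to zero.

*Robust stability.* By (15), there is a time $k\le V(x_0)+1$ with $\ell_k\lesssim1$. By (14), the solution stays in a fixed ball from that time on. Enlarge this ball so that it also contains all solutions that start in the unit ball.

On this ball, $V(x)\asymp|x|^q$ and $h(x)^q\lesssim|x|^{q-1}$. So (17) and Young's inequality give
$$V(x_{k+1})\le V(x_k)-\tfrac12\ell_k+C|w_k|^q\le\mu V(x_k)+C|w_k|^q$$
for some $\mu<1$. Iterating this inequality, and using (14) before the entry time when $|x_0|>1$, gives (16). □

**Remark 2.** By (7), every admissible sequence satisfies $h(x_0)\lesssim1+\sup_k|x_k|$. Thus (14) says that the largest excursion under MPC is at most a constant times one plus the smallest excursion achievable by any input. MPC does not optimize this quantity.

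## 5 Stability margins of MPC under mismatch

### 5.1 Order-optimal margins

Define
$$H(x):=1+|x^s|^{\overline m/(\overline m+1)}+\sum_i r_i(x)^{m_i}.$$
We can now state the main result.

**Theorem 2.** *Suppose Assumptions 1–3 hold. There exist $c,C>0$ such that, for all $x\ne0$,*
$$\frac{c}{H(x)}\ \le\ \delta_{\rm MPC}(x)\ \le\ \delta^*(x)\ \le\ \frac{C}{H(x)}. \tag{20}$$
*In particular, $\delta_{\rm MPC}(x)\ge(c/C)\,\delta^*(x)$.*

*Moreover, for each bounded set $\mathcal S$ there exist $c_{\mathcal S}>0$ and $\mu_{\mathcal S}\in(0,1)$ with the following property. Every solution of (3) from $x\in\mathcal S$ that satisfies (2) with $\delta\le c/H(x)$ obeys*
$$h(x_k)\le C(1+h(x)),\qquad |x_k|\le c_{\mathcal S}\,\mu_{\mathcal S}^k\,|x|. \tag{21}$$

The upper bound in (20) is the content of the next proposition (see Appendix C for proof). It uses the familiar sensitivity of a Jordan block to a perturbation in its corner (Trefethen and Embree, 2005).

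**Proposition 4.** *Suppose Assumptions 1 and 2 hold. Then $\delta^*(x)\lesssim1/H(x)$ for all $x\neq0$.*

*Proof of Theorem 2.* By Proposition 4 and Section 2.2, it remains to prove (21). Write $H:=H(x)$ and let $\delta\le c/H$, where $c\le1$ is chosen below. The error $w$ may at first exceed the bound $\varepsilon$ of Theorem 1, because $|x^s|$ may be much larger than $H$. We treat this transient separately.

*Transient.* Let $k_1$ be the first time at which $|x_k^s|\le C_1$. We claim that, for suitable constants $C_1$ and $C_2$,
$$\sum_i r_i(x_k)^{m_i}\le C_2H\qquad\text{for all } k\le k_1. \tag{22}$$
Suppose that (22) holds through a time $k<k_1$. If $c$ is small compared with $1/C_2$, then (2) gives $|w_l|\le C\delta|x_l^s|+1$ for $l\le k$. For $C_1$ large and $c$ small, it follows that
$$|x^s_{l+1}|\le(\|A_s\|+C\delta)|x_l^s|+C\le\mu|x_l^s| ,$$
where $C_1$ and $\mu<1$ do not depend on $C_2$. Hence $k+1\lesssim\log(2+|x^s|)$ and $\sum_{l\le k}|x_l^s|\lesssim|x^s|$.

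If $\overline m=0$, the claim (22) is trivial. Otherwise $|x^s|\le H^{1+1/\overline m}$, and Proposition 2(a) gives
$$r_i(x_{k+1})\lesssim H^{1/m_i}+\log(2H)+\delta H^{1+1/\overline m}\lesssim H^{1/m_i}.$$
The constants here are independent of $C_2$. Choosing first $C_2$ and then $c$ proves (22) by induction. We conclude that $k_1\lesssim\log(2+|x^s|)$ and $h(x_{k_1})\lesssim H$.

*Convergence.* Let $k\ge k_1$, and suppose that $|w_l|\le\varepsilon$ for $k_1\le l<k$. Then (14) gives $h(x_k)\lesssim H$, so
$$|w_k|\le\delta|(x_k,u_k)|\le Cc\le\varepsilon$$
for small $c$. By induction, Theorem 1 applies from time $k_1$ on. Since $H\lesssim1+h(x)$, the first bound in (21) follows.

For small $c$, (2) also gives $C|w_l|^q\le\ell_l/3$, with $C$ the constant in (15). Applying (15) from any time $k\ge k_1$ therefore gives
$$E_k:=\sum_{l\ge k}\ell_l\le3V(x_k). \tag{23}$$
The solutions from $\mathcal S$ stay in a bounded set. On this set, Proposition 1 bounds $V(x_k)$ by a multiple of $\ell_k=E_k-E_{k+1}$. So $E_k$ decays geometrically, at a rate that depends only on $\mathcal S$. Finally, $|x_k|^q\lesssim E_k$, and $k_1$ is bounded on $\mathcal S$ and equals zero near the origin. This proves the second bound in (21). □

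**Remark 3.** Theorem 2 gives the exact order of the margin on sublevel sets. For $\rho\ge1$,
$$\inf_{0<V(x)\le\rho}\delta_{\rm MPC}(x)\asymp\rho^{-\overline m/(q\overline m+1)}.$$
Indeed, if $V(x)\le\rho$, then (7) gives $r_i(x)^{qm_i+1}\lesssim\rho$, and Proposition 1 gives $|x^s|^q\lesssim\rho$. Hence $H(x)\lesssim\rho^{\overline m/(q\overline m+1)}$. By (13), this order is attained by states supported on a largest block and its conjugate. With quadratic costs, the margin is of order $1$ for stable models, $\rho^{-1/3}$ for an integrator, and $\rho^{-2/5}$ for a double integrator.

### 5.2 Mismatch in the input

The decay of the margin in Theorem 2 is caused by errors in $A$. In many integrating processes, $A$ follows from a conservation law or from kinematics, and only the effect of the input is uncertain. The margin is then global.

**Theorem 3.** *Suppose Assumptions 1–3 hold. There exist $\delta>0$ and $\beta\in\mathcal{KL}$ such that every solution of (3) with $|w_k|\le\delta|u_k|$ for all $k$, from any $x_0\in\mathbb R^n$, satisfies*
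$$|x_k|\le\beta(|x_0|,k),\qquad \sum\ell_k\le3V(x_0).$$

*Proof.* Since $\mathbb U$ is bounded, $\|\mathbf w\|\le\varepsilon$ for small $\delta$. So (14) holds, and (23) holds for all $k\ge0$ after decreasing $\delta$. As in the proof of Theorem 2, we get a uniform exponential estimate on each ball of initial states. These estimates give uniform stability, boundedness, and attractivity, and hence a $\mathcal{KL}$ bound. □

### 5.3 Finite horizons

Suppose that $\ell$ is a positive definite quadratic form. Let $V_f$ be the optimal cost of the unconstrained regulator. Let $\mathbb X_f:=\{x: V_f(x)\le c_f\}$, with $c_f>0$ small enough that the input of this regulator lies in $\mathbb U$ on $\mathbb X_f$. Denote by $\kappa_N$ the MPC law with horizon $N$, terminal cost $V_f$, and terminal constraint $\mathbb X_f$.

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and the MPC is designed as above. There exists $C>0$ such that the conclusions of Theorems 1–3 for solutions from $x$ remain true with $\kappa_N$ in place of $\kappa$, for every*
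$$N\ge C\,(1+h(x))^{1/\underline m}.$$
*The problem stays feasible along these solutions, and the constants do not depend on $N$.*

*Proof.* On $\mathbb X_f$ we have $V=V_f$, and $\kappa$ is the unconstrained regulator, which leaves $\mathbb X_f$ invariant. Every feasible $N$-step plan can be continued with this regulator, so it costs at least $V$. If the model trajectory under $\kappa$ enters $\mathbb X_f$ within $N$ steps, it attains this bound. Strict convexity then gives $\kappa_N=\kappa$ at its initial state.

Consider a model trajectory under $\kappa$ that starts where $h\le R$, with $R\ge1$. By (4), (8), and (13),
$$\sum h(x_k)^2\lesssim R^{2+1/\underline m}.$$
So $h(x_k)\le R/2$ for some $k\lesssim R^{1/\underline m}$. Repeating this argument and summing a geometric series, the trajectory reaches $\{h\le1\}$ in $\lesssim R^{1/\underline m}$ steps. It enters $\mathbb X_f$ after a bounded number of further steps, because $\ell$ is bounded away from zero outside $\mathbb X_f$.

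Every state visited by the solutions in (14), (21), and Theorem 3 has $h\lesssim1+h(x)$. Thus $\kappa_N=\kappa$ at all these states. The upper bound in (20) holds for any controller. □

### 5.4 Offset-free MPC with output feedback

Consider a plant with a constant gain error $\Delta$ and an unknown constant disturbance $d$,
$$x^+=Ax+(B+\Delta)u+B_dd,\qquad y=C_xx+C_dd .$$
We use the standard disturbance estimator (Muske and Badgwell, 2002; Pannocchia and Rawlings, 2003),
$$\hat x^+=A\hat x+Bu+B_d\hat d+L_x\iota,\qquad \hat d^+=\hat d+L_d\iota,\qquad \iota:=y-C_x\hat x-C_d\hat d .$$

**Assumption 4 (Estimator and targets).** The vectors $d$ and $y$ have the same dimension, and the matrix $A_L$ governing the estimation error for $\Delta=0$ is Schur stable. There are linear maps $\bar x(\hat d,y_{\rm sp})$ and $\bar u(\hat d,y_{\rm sp})$ with
$$\bar x=A\bar x+B\bar u+B_d\hat d,\qquad C_x\bar x+C_d\hat d=y_{\rm sp}.$$

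We reserve a compact convex set $\overline{\mathbb U}$ for the target input and apply
$$u=\operatorname{proj}_{\overline{\mathbb U}}\bar u(\hat d,y_{\rm sp})+\kappa\big(\hat x-\bar x(\hat d,y_{\rm sp})\big).$$
The total input lies in $\overline{\mathbb U}+\mathbb U$. Kuntz and Rawlings (2024b) prove stability of nonlinear offset-free MPC under small mismatch on bounded regions. In the present linear setting, the initial errors may be arbitrary.

**Theorem 5.** *Suppose Assumptions 1–4 hold, and let $\eta>0$. There exists $\delta>0$ with the following property. If $\|\Delta\|\le\delta$ and $\overline{\mathbb U}$ contains the ball of radius $\eta$ about $\bar u(d,y_{\rm sp})$, then from every initial $(x,\hat x,\hat d)$ the closed-loop state converges and $y_k\to y_{\rm sp}$.*

*Proof.* The error $e:=(x-\hat x,\,d-\hat d)$ satisfies $e^+=A_Le+(\Delta u,0)$. Since $u$ is bounded, $|e_k|\lesssim\delta$ after a finite time, which we relabel as time zero. For small $\delta$, the projection is then inactive.

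Put $\tilde x:=\hat x-\bar x(\hat d,y_{\rm sp})$ and $v:=\kappa(\tilde x)$. Then $u=\bar u(d,y_{\rm sp})+Ge+v$ for a fixed matrix $G$. Substituting this into the error equation gives an affine system with input $\Delta v$ that is exponentially stable, uniformly for small $\delta$. Let $e_*$ be its equilibrium for $v=0$. Then
$$\sum_{l\le k}|e_l-e_*|^q\lesssim|e_0-e_*|^q+\delta^q\sum_{l<k}|v_l|^q. \tag{24}$$

At $e_*$, the equation for $d-\hat d$ gives $L_d\iota=0$. The square matrix $L_d$ is invertible, since $\zeta^\top L_d=0$ with $\zeta\neq 0$ would make $(0,\zeta)$ a left eigenvector of $A_L$ with eigenvalue one. So $\iota$ vanishes at $e_*$, and $|\iota|\lesssim|e-e_*|$.

The target equations give $\tilde x^+=A\tilde x+B\kappa(\tilde x)+w$, where $w$ is a fixed linear function of $\iota$. Hence $|w|\lesssim|e|\lesssim\delta$, and Theorem 1 applies. Combining (15) with (24) gives $\sum\ell(\tilde x_k,v_k)<\infty$ for small $\delta$. Therefore $\tilde x_k\to0$, $v_k\to0$, and $e_k\to e_*$, so $\hat d_k$, $\hat x_k$, and $x_k$ converge. Finally, $y-y_{\rm sp}=\iota+C_x\tilde x\to0$. □

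## 6 Examples

### 6.1 Double integrator

For the model of (5), $H(x)\asymp1+|x_1|+x_2^2$. By Theorem 2,
$$\delta_{\rm MPC}(x)\asymp\delta^*(x)\asymp\frac{1}{1+|x_1|+x_2^2}.$$
By Theorem 3, all sufficiently small gain errors $\theta$, including time-varying ones, are tolerated from every initial state.

We now verify the claim of Section 2.3. At $x=(0,v)$, the model successor is $\hat x=(v,v+u)$, and (7) gives $V(\hat x)\gtrsim v^5$ for large $v$. Any $p\in\partial V(\hat x)$ satisfies $p^\top\hat x\ge V(\hat x)$, and $|p_1|\lesssim v^3$ by (10). Hence $p_2\gtrsim v^4$, and optimality forces $u=-1$. For $\theta<0$, the plant successor is $\hat x+(0,|\theta|)$, so
$$V(x^+)-V(x)\ge|\theta|\,p_2-v^2-1>0$$
for all large $v$. Thus $V$ is not a global Lyapunov function for any $\theta<0$, although the closed loop is globally strongly stable when $|\theta|$ is small.

### 6.2 An exponentially unstable counterexample

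The spectral condition cannot be dropped from Theorem 2. Let
$$A=\operatorname{diag}(2,\tfrac34),\qquad B=(1,1)^\top,\qquad \mathbb U=[-1,1],\qquad \ell(x,u)=|x|^2+u^2 .$$
Write the state as $(\xi,z)$, and start from $x=(0,\rho)$ with $\rho$ large.

The feedback $u=-2\xi$ makes the model Schur stable and gives $\xi^+=w_1$ on the plant. If $\delta\le c/\rho$ with $c$ small, it keeps $|\xi|\le1/2$ and drives the plant to the origin. Hence $\delta^*(x)\gtrsim1/\rho$.

On the optimal model trajectory, $|\xi_k|<1$ and $z_k=(3/4)^k\rho+O(1)$. Raise $u_k$ by $t$ and lower $u_{k+1}$ by $2t$. This changes $\xi$ only at time $k+1$, and the derivative of the cost at $t=0$ is
$$2z_{k+1}-\tfrac52\sum_{l\ge0}\big(\tfrac34\big)^lz_{k+2+l}+O(1)=-\tfrac{16}{7}\big(\tfrac34\big)^{k+1}\rho+O(1).$$
This is negative for $k<K$, where $K\ge\log\rho/\log(4/3)-C$. For these $k$ the variation must be infeasible, so $u_k=1$ or $u_{k+1}=-1$.

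Since $u_0=\xi_1<1$, it follows that $u_1=\dots=u_K=-1$. Therefore $2^K(1-\xi_1)=1-\xi_{K+1}<2$, which gives $1-\xi_1\lesssim\rho^{-2}$. An error of this size at time zero puts the state at $\xi=1$, from which no input can bring it back. Hence $\delta_{\rm MPC}(x)\lesssim\rho^{-3}$, and $\delta_{\rm MPC}(x)/\delta^*(x)\to0$ as $\rho\to\infty$.

## 7 Conclusion

For input-constrained linear models without exponentially unstable modes, and for convex costs of power growth, infinite-horizon nominal MPC tolerates a fixed fraction of the mismatch that any controller could tolerate, at every initial state. The decay of its margin at large states is therefore a limitation of the plant and its actuators. When only the input matrix is uncertain, the margin does not decay. For quadratic costs, the same is true of sufficiently long finite horizons.

Several questions remain. The constants may be poor for ill-conditioned models or weights, and explicit values would show when a robust design is worth its cost. We have not treated nonlinear models, hard state constraints, or horizons close to the limit of feasibility. It would also be useful to remove the fixed division of the input range in Theorem 5.

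## A Proof of Proposition 2

We use the following estimate for both states and costates.

**Proposition 5.** *Let $|\lambda|=1$, and let $Z\in\mathbb C^{m\times m}$ be strictly upper triangular with no zero on its first superdiagonal. There is $C$ such that every solution of $z_{k+1}=\lambda(I+Z)z_k+e_k$ satisfies, for every integer $\tau\ge m$,*
$$\max_j\tau^j|z_0^{\,j}|\le C\sum_{k<\tau}\big(|z_k|+\tau^m|e_k|\big),$$
*where $z_0^{\,j}$ is the $j$th coordinate of $z_0$.*

*Proof.* Let $P(k):=\sum_{j<m}\binom kjZ^jz_0$, a vector polynomial of degree less than $m$. For $k<\tau$,
$$|z_k-\lambda^kP(k)|\le C\tau^{m-1}\sum_{l<\tau}|e_l| .$$
After rescaling $[0,\tau]$ to $[0,1]$, equivalence of norms on polynomials of degree less than $m$ gives
$$\sup_{[0,\tau]}|P^{(j)}|\le C\tau^{-j-1}\sum_{k<\tau}|P(k)| .$$
The constant is uniform in $\tau\ge m$, because the Riemann sums are norms that converge uniformly on the unit sphere to the integral norm.

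The vector $Z^jz_0$ is the $j$th forward difference of $P$ at zero, so it obeys the same bound. The kernel of $Z^j$ is spanned by the first $j$ coordinate vectors, so $|z_0^{\,j+1}|\le C|Z^jz_0|$. Combining these estimates proves the result. □

*Part (a).* Block $i$ of $A$ and its inverse are upper triangular, with entries of modulus at most one. Let $r:=r_i(x)$ and $\omega:=m_i+1-j$. Then
$$|(Ax+e)^{i,j}|\le r^\omega+\dots+r+C|e|\le(r+1+C|e|)^\omega .$$
So $r_i(Ax+e)\le r_i(x)+1+C|e|$. The same argument with the inverse block gives the opposite inequality.

*Part (b).* Apply Proposition 5 to block $i$ from time $k$, with $\tau:=\lfloor c_0r\rfloor$, where $c_0\in(0,1]$ is small and $r_0$ is correspondingly large. For the index $j$ that attains the maximum in (6),
$$\tau^j|x_k^{i,j}|=\tau^jr^{m_i+1-j}\ge\tau^{m_i}r .$$
Hence
$$\tau^{m_i}r\le C\sum_{k\le l<k+\tau}|x_l|+C\tau^{m_i+1}.$$
For small $c_0$, the last term is at most half of the left side. Hölder's inequality then gives
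$$r^{qm_i+1}\lesssim\sum_{k\le l<k+c_0r}|x_l|^q, \tag{25}$$
which implies (7).

*Part (c).* Write $\varrho_k:=r_i(x_k)$. If $\varrho_k<r_0$, then $\varrho_k^{m_i}\lesssim|x_k|$, because the exponents $m_i/(m_i+1-j)$ are at least one.

By part (a), we can choose $c_0$ so small that $\varrho_k/2\le\varrho_l\le2\varrho_k$ throughout the window in (25). For $\varrho_k\ge r_0$, it follows that
$$\varphi_k\varrho_k^{qm_i}\lesssim\sum_{k\le l<k+c_0\varrho_k}\frac{\varphi_l|x_l|^q}{\varrho_l}.$$
An index $l$ that occurs in such a window has $\varrho_l\ge r_0/2$, and it occurs in at most $2c_0\varrho_l+1\lesssim\varrho_l$ of them. Summing over $k$ gives (8). □

## B Proof of Proposition 3

### B.1 Optimality conditions

Let $(x_k,u_k)$ be the model trajectory from $x$ under $\kappa$, and set $p_0:=p$. If $p_k\in\partial V(x_k)$, then $(p_k,0)$ is a subgradient at $(x_k,u_k)$ of the function $\ell(x,u)+V(Ax+Bu)$ restricted to $u\in\mathbb U$. Both $\ell$ and $V$ are finite, so the sum and chain rules for subdifferentials apply (Rockafellar, 1970, Theorems 23.8 and 23.9). They give $p_{k+1}\in\partial V(x_{k+1})$, $(a_k,b_k)\in\partial\ell(x_k,u_k)$, and an outer normal $\nu_k$ to $\mathbb U$ at $u_k$ such that
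$$p_k=A^\top p_{k+1}+a_k,\qquad B^\top p_{k+1}+b_k+\nu_k=0. \tag{26}$$
The sequence $(x_k)$ is bounded, and hence so is $(p_k)$. Assumptions 2 and 3 give
$$a_k^\top x_k+b_k^\top u_k\ge\ell_k,\qquad |(a_k,b_k)|\lesssim\ell_k^{1-1/q},\qquad \nu_k^\top u_k\ge c|\nu_k|. \tag{27}$$

Choose $K$ such that $A+BK$ is Schur stable. By (26),
$$p_k=(A+BK)^\top p_{k+1}+a_k+K^\top(b_k+\nu_k),\qquad p_k^s=A_s^\top p^s_{k+1}+a_k^s .$$
Solve both recursions as geometrically convergent series in the future forcing terms. Since $\varphi_k\le e^{l/L}\varphi_{k+l}$, we obtain, uniformly for all sufficiently large $L$,
$$\sum\varphi_k|p_k|\lesssim\sum\varphi_k\big(|\nu_k|+\ell_k^{1-1/q}\big),\qquad \sum\varphi_k|p_{k+1}^s|\lesssim\sum\varphi_k\ell_k^{1-1/q}. \tag{28}$$

On block $i$, solve the first equation of (26) for $p^i_{k+1}$ and reverse the order of the coordinates. The resulting recursion has the form in Proposition 5, with forcing of size $\lesssim|a_k|$. By Young's inequality, $\tau^{m_i}|a_l|\lesssim\tau^{qm_i}+\ell_l$. Hence, for every integer $\tau\ge m_i$,
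$$\max_j\tau^{m_i+1-j}|p_k^{i,j}|\lesssim\tau^{qm_i+1}+\sum_{k\le l<k+\tau}\big(\ell_l+|p_l|\big). \tag{29}$$

### B.2 Induction on the block size

We prove, for $\sigma=1,\dots,\overline m$, that every block of size $\sigma$ satisfies
$$r_i(x_k)^{\sigma}\lesssim R,\qquad |p_k^{i,j}|\lesssim R^{\,q-1+j/\sigma}\qquad\text{for all }k. \tag{30}$$
Assume that this holds for all smaller sizes. Let $\Pi$ be the projection onto the stable modes and the blocks of size less than $\sigma$. Then $|\Pi x_k|\lesssim R$. With a constant $M\ge\overline m$ to be chosen, set
$$T:=\Big\lceil\max\Big\{MR^{1/\sigma},\ \sup_{k,\ i:\,m_i\ge\sigma}r_i(x_k)\Big\}\Big\rceil,$$
$$F_k:=p_k^\top(I-\Pi)x_k,\qquad S_t:=\sum\varphi_k\big(\ell_k+|p_k|\big).$$
All these quantities are finite.

*Step 1: decrease of $F_k$.* Since $\Pi$ commutes with $A$, (26) gives
$$F_k-F_{k+1}=a_k^\top x_k+b_k^\top u_k+\nu_k^\top u_k-a_k^\top\Pi x_k+p_{k+1}^\top\Pi Bu_k .$$
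By (27) and the induction hypothesis,
$$F_k-F_{k+1}\ge\ell_k+c|\nu_k|-C\big(R\,\ell_k^{1-1/q}+R^q+|p^s_{k+1}|\big).$$
Multiply by $\varphi_k$ and sum. Using (28), Young's inequality, and (9), we obtain
$$S_t\lesssim|F_0|+\frac1{LT}\sum\varphi_k|F_k|+LTR^q. \tag{31}$$

*Step 2: size of $F_k$.* Consider a block with $m_i\ge\sigma$, and let $r:=r_i(x_k)$. If $r<r_0$, its contribution to $|F_k|$ is $\lesssim|p_k|$. Otherwise, take $\tau=\lceil r\rceil\le T$ in (29). We have $|x_k^{i,j}|\le\tau^{m_i+1-j}$, and (7) bounds the term $\tau^{qm_i+1}$. In both cases,
$$|F_k|\lesssim\sum_{k\le l<k+T}\big(\ell_l+|p_l|\big).$$
Consequently $\sum\varphi_k|F_k|\lesssim TS_t$. Fix $L$ large enough that the middle term in (31) can be absorbed. Then
$$S_t\lesssim|F_0|+TR^q, \tag{32}$$
with a constant independent of $t$ and $M$.

*Step 3: the initial term.* For a block with $m_i\ge\sigma$, use (29) with $k=0$ and $\tau=\lceil MR^{1/m_i}\rceil\le T$. Since $r_i(x)\le R^{1/m_i}\le\tau/M$, we have $|x^{i,j}|\le\tau^{m_i+1-j}/M$. Therefore
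$$|F_0|\lesssim S_0/M+M^{q\overline m}\,TR^q .$$
Combine this with (32) for $t=0$, and fix $M$ large. We get $|F_0|\lesssim TR^q$. Then (32) gives, for every $t$,
$$\sum_{t\le l<t+T}\big(\ell_l+|p_l|\big)\lesssim TR^q. \tag{33}$$

*Step 4: conclusion.* By (7) and (33), every value $r=r_i(x_t)\ge r_0$ with $m_i\ge\sigma$ satisfies $r^{q\sigma+1}\lesssim TR^q$. Hence $T^{q\sigma+1}\lesssim TR^q$, and so $T\asymp R^{1/\sigma}$. This is the first bound in (30).

For a block of size $\sigma$, (29) with $\tau=T$ and (33) give
$$T^{\sigma+1-j}|p_k^{i,j}|\lesssim TR^q ,$$
which is the second bound in (30). This completes the induction.

It follows that $|x_k|\lesssim R$ for all $k$. Thus $|p_0^s|\lesssim\sup_k|a_k|\lesssim R^{q-1}$. Together with (30) at $k=0$, this proves (10). □

## C Proof of Proposition 4

The pair $(\tilde A,\tilde B)=(I,0)$ shows that $\delta^*(x)\lesssim1$. We may therefore assume that $H:=H(x)$ is large, which requires $\overline m\ge1$. We perturb only $A$. Whenever we perturb a nonreal block, we make the conjugate change in its conjugate block, so that $\tilde A$ is real.

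Fix a block $i$, and write $m:=m_i$ and $\lambda:=\lambda_i$. For $\tau\ge1$, add the term $\lambda\tau^{-m}x^{i,1}$ to the update of $x^{i,m}$. This perturbation has norm $\lesssim\tau^{-m}$. For every input in $\mathbb U$, the scalar $\zeta:=\sum_j\tau^{j-1}x^{i,j}$ then satisfies
$$|\zeta^+-\mu\zeta|\le C_3\tau^{m-1},\qquad \mu:=\lambda(1+1/\tau). \tag{34}$$
If $|\zeta|\ge2C_3\tau^m$, then $|\zeta^+|\ge(1+\frac{1}{2\tau})|\zeta|$, and the state diverges under every input sequence. It remains to arrange this initial inequality with $\tau^m\gtrsim H$. At least one of the following two cases holds.

*Case 1: $r_i(x)^{m_i}\gtrsim H$ for some $i$.* Use this block. Let $r:=r_i(x)$ and $\tau_0:=c_1r$, with $c_1\le1$. The initial value of $\zeta$ is a polynomial in $\tau$ of degree less than $m$. By equivalence of norms, some $\tau\in[\tau_0,2\tau_0]$ gives
$$|\zeta|\gtrsim\max_j\tau_0^{j-1}|x^{i,j}|\ge\tau_0^{m-1}r=\tau_0^m/c_1 .$$
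For small $c_1$, this exceeds $2C_3\tau^m$. Moreover $\tau^m\gtrsim H$, and $\tau\ge1$ because $H$ is large.

*Case 2: $|x^s|^{\overline m/(\overline m+1)}\gtrsim H$.* Use a block of size $m=\overline m$, and let $g$ be the unit vector in the direction of the initial $x^s$. To the update of $x^{i,m}$, add the further term
$$\pm\tau^{-m}g^\top(\mu I-A_s)x^s .$$
The total perturbation still has norm $\lesssim\tau^{-m}$. A direct substitution shows that $\zeta\pm\tau^{-1}g^\top x^s$ satisfies (34), after enlarging $C_3$.

For one of the two signs, the initial modulus of this scalar is at least $|x^s|/\tau$. Take $\tau:=c_1|x^s|^{1/(m+1)}$. Then
$$|x^s|/\tau=\tau^m/c_1^{m+1}\ge2C_3\tau^m$$
for small $c_1$. Again $\tau^m\gtrsim H$ and $\tau\ge1$.

In both cases, $\delta^*(x)\lesssim\tau^{-m}\lesssim1/H$. □
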